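# Minimax Semivalues: Optimal Weights for Data Valuation with Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Beta Shapley reduces the noise in data values by reweighting marginal contributions across cardinalities, but it has been unclear which weights are best, or whether reweighting is the right tool. We answer both questions in a minimax framework that allows arbitrary learning algorithms. Fix any population value to be estimated, any symmetric convex assumption on how values vary with the training size, and any training budget. We prove that a semivalue with real weights is optimal among **all** data valuation methods, up to a universal constant. An explicit convex program gives both the weights and the optimal error. For example, if values follow mixtures of unknown power laws, then $n$ points determine their values in a training set of size $m$ exactly when $\log m=o(\log^2 n)$. For smooth M-estimators, Beta$(\alpha,\beta)$-Shapley becomes pure noise above $\beta=3/2$. Tuned Beta weights estimate a point's expected effect on the full model at rate $n^{-1/4}$, nonnegative weights cannot in general do better, and two weights of opposite sign achieve $n^{-1/2}$.

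## 1 Introduction

Decisions about which data to clean, keep or buy call for a measure of what each point contributes to a model. Data Shapley (Ghorbani and Zou, 2019; Jia et al., 2019) averages a point's marginal contributions over subsets of every size. This average depends on which other points happened to be collected. The part that belongs to the point itself is its expectation over datasets, the distributional value (Ghorbani et al., 2020).

Kwon and Zou (2022) observed that marginal contributions to large subsets are mostly noise. They dropped the efficiency axiom and introduced Beta Shapley, a family of semivalues that can favor small subsets. Their variance analysis covers cardinalities $o(\sqrt n)$, under a condition they could check only numerically. They left two problems open: how to define and find optimal weights, and how to compute values at scale.

We show that these problems have a common solution. Limited data and limited computation each put a floor on how accurately a given cardinality can be measured, and the best weights are determined by these floors.

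**Our contributions.**

- We give an exact formula for the noise of marginal contributions, for every learner and every cardinality (Theorem 1).
- Our main result, Theorem 2, determines the minimax error of data valuation up to a universal factor and shows that a semivalue attains it. Competing methods may be nonlinear and adaptive, and may train on resampled or synthetic data.
- We evaluate the optimal error and weights under three kinds of scaling assumptions (Theorem 3), and identify a setting where Beta Shapley itself is optimal (Proposition 4).
- For learners such as logistic regression, we quantify the price of requiring nonnegative weights (Theorem 6).

**Related works.** Semivalues are due to Dubey et al. (1981). Wang and Jia (2023) and Li and Yu (2023) choose among them by robustness to training noise on a fixed dataset. Li and Yu (2024) and Liu et al. (2026) study Monte Carlo estimation for given weights. Wu et al. (2024) analyze Data Shapley through infinite-order U-statistics, and *Shapley Density* (2026) derives population limits. Covert et al. (2024) found empirically that individual values follow power laws in the training size. To our knowledge, no earlier work shows that a choice of weights is optimal among all valuation methods.

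Using convex duality to show that linear estimators are nearly minimax is a classical idea (Donoho, 1994; Juditsky and Nemirovski, 2009). Those theorems do not apply directly here, since our target is a high-degree polynomial in the data distribution and the method chooses its own experiments. Our lower bound uses Assouad's method in the adaptive form of Arias-Castro et al. (2013). Extrapolation with signed weights appears in the generalized jackknife (Schucany et al., 1971) and in predicting unseen species (Orlitsky et al., 2016).

## 2 Preliminaries

Let $Z_1,\dots,Z_n$, with $n\ge4$, be i.i.d. from a distribution $P$ on $\mathbb R^d$. Fix $m\ge n$, the largest training size of interest. Training on a tuple $S$ of at most $m$ points and scoring the model returns a number $Y(S)$, whose law does not depend on the order of $S$. Training may use fresh randomness in each run. The utility is $U(S)=\mathbb E[Y(S)\mid S]$. We identify subsets of $[n]$ with the corresponding data and write $\|\cdot\|$ for the $L^2$ norm.

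**Definition 1 (Marginal contribution).** For $i,j\in[n]$, let $\Delta_j(i)$ be the average of $U(S\cup i)-U(S)$ over $S\subseteq[n]\setminus i$ with $|S|=j-1$. For $j\in[m]$, its centered population version is
$$\mu_j(z)=\mathbb E\,U(z,Z_2,\dots,Z_j)-\mathbb E\,U(Z_1,\dots,Z_j),$$
where all $Z$'s are i.i.d. from $P$.

Up to an additive constant, $\mu_j(z)=\mathbb E[\Delta_j(i)\mid Z_i=z]$ for $j\le n$. A **target** is a function
$$\nu=\sum_{j=1}^m\tau_j\mu_j,\qquad \tau\in\mathbb R^m .$$
Constant $\tau$ gives the centered distributional Shapley value. A single nonzero $\tau_m$ gives the expected effect of a point on a model trained on $m$ points.

A common shift does not affect comparisons between points, so we measure errors by
$$\|x\|_n^2=\frac1n\sum_i(x_i-\bar x)^2=\frac1{2n^2}\sum_{i,l}(x_i-x_l)^2,\qquad \|x\|_{\mathbb E}=(\mathbb E\|x\|_n^2)^{1/2}.$$
A function $g$ is identified with the vector $(g(Z_i))_{i\le n}$. Thus $\|g\|_{\mathbb E}^2=\frac{n-1}{n}\operatorname{Var}g$.

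For $j\le n-1$ and a uniformly random $j$-subset $S$ of $[n]$, define the **contrast**
$$D_j=\frac{n(n-1)}{j(n-j)}\,\mathbb E_S\Big[U(S)\Big(\mathbf 1_S-\frac jn\Big)\Big]\in\mathbb R^n .$$
Since $\Pr(i\in S,\,l\notin S)=j(n-j)/(n(n-1))$, we have
$$D_j(i)-D_j(l)=\operatorname*{avg}_{S\subseteq[n]\setminus\{i,l\},\ |S|=j-1}\big[U(S\cup i)-U(S\cup l)\big].\tag{1}$$
Splitting $\Delta_j(i)-\Delta_j(l)$ according to whether the subset contains the other point shows that, up to a common shift,
$$\sum_{j=1}^n\omega_j\Delta_j=\psi_w:=\sum_{j=1}^{n-1}w_jD_j,\qquad w_j=\frac{(n-j)\omega_j+j\omega_{j+1}}{n-1}.\tag{2}$$
Every $w$ arises in this way, by solving (2) backward.

Kwon and Zou (2022, Theorem 2) define semivalues so that they correspond to real weights $\omega$ summing to one. We leave the scale free and call every $\psi_w$ a **semivalue**. It is **positive** if $w\ge0$. Leave-one-out (LOO), Data Shapley, Banzhaf and Beta Shapley are all positive. For Beta$(\alpha,\beta)$-Shapley, (2) gives
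$$w_j=\Pr\big(1+\mathrm{Bin}(n-2,t)=j\big),\qquad t\text{ with density}\propto t^{\beta-1}(1-t)^{\alpha-1}.\tag{3}$$

## 3 Theoretical analysis of marginal contribution

Let $W_{j,r}$ be the variance of the order-$r$ part in the Hoeffding (1948) decomposition of $U(Z_1,\dots,Z_j)$.

**Theorem 1 (Noise at every cardinality).** *Suppose $\operatorname{Var}U(Z_1,\dots,Z_j)\le\sigma_j^2$. Then $\|\mu_j\|\le\sigma_j/\sqrt j$. If also $j\le n-1$, then*
$$\|D_j-\mu_j\|_{\mathbb E}^2=\frac{n-1}{nj}\sum_{r=2}^jr\,\frac{\binom{j-1}{r-1}}{\binom{n-2}{r-1}}\,W_{j,r}\ \le\ \frac{2\sigma_j^2}{n-j}.$$

All proofs are in Appendix B. Kwon and Zou study the variance at one fixed point. Centering and averaging over points lets us remove both their side condition and their restriction on $j$.

**Remark 1.** Relative to $\sigma_j$, the signal is at most $j^{-1/2}$, while the noise is at most $2n^{-1/2}$ for all $j\le n/2$. No stability or smoothness of the learner is involved.

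## 4 Proposed minimax semivalue

### 4.1 Optimality among all valuation methods

**Definition 2 (Problem class).** Let $\sigma_1,\dots,\sigma_m>0$, and let $\mathcal K=-\mathcal K$ be a nonempty convex subset of $\mathbb R^m$. The class $\mathcal C(\sigma,\mathcal K)$ consists of all pairs $(Y,P)$ such that

1. $\operatorname{Var}Y(Z_1,\dots,Z_j)\le\sigma_j^2$ for every $j\le m$;
2. $(\mathbb E[f\mu_j])_{j\le m}\in\mathcal K$ whenever $\|f\|\le1$.

The set $\mathcal K$ records what is known about how values change with the training size. For closed $\mathcal K$, condition 2 holds if every profile $(\mu_j(z))_j$ lies in $\mathcal K$. Taking $\mathcal K=\mathbb R^m$ assumes nothing.

**Definition 3 (Valuation method).** Training on $j$ points costs $c_j>0$. A method sees the data and trains on adaptively chosen tuples of at most $m$ points, which need not come from the dataset. Its expected total cost is at most $B$, and it outputs $\hat\nu\in\mathbb R^n$. The minimax error is
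$$\mathcal R=\inf_{\text{methods}}\ \sup_{\mathcal C(\sigma,\mathcal K)}\|\hat\nu-\nu\|_{\mathbb E}.$$

Define the sampling noise, the Monte Carlo noise and the **resolution** at cardinality $j$ by
$$a_j=\frac{\sigma_j\mathbf 1\{j>1\}}{\sqrt n},\qquad b_j=\sigma_j\sqrt{\frac{nc_j}{jB}},\qquad e_j=\min\Big\{\frac{\sigma_j}{\sqrt j},\ a_j+b_j\Big\}.$$
We choose weights by minimizing the convex function
$$\Phi(w)=\sup_{v\in\mathcal K}\langle\tau-w,v\rangle+\sum_{j=1}^me_j|w_j|.\tag{4}$$
We then keep only the cardinalities in
$$\mathcal J=\{j\le n/2:\ e_j<\sigma_j/\sqrt j\}$$
and estimate the semivalue $\sum_{j\in\mathcal J}w_jD_j$ by nonadaptive sampling (Algorithm 1 in Appendix A).

**Theorem 2 (Semivalues are minimax).** *For all $n,m,\tau,\sigma,\mathcal K,c$ and $B$,*
$$\Omega:=\min_w\Phi(w)=\sup\{\langle\tau,v\rangle:\ v\in\mathcal K,\ |v_j|\le e_j\text{ for all }j\},\tag{5}$$
*and*
$$\frac{\Omega}{16}\le\mathcal R\le3\,\Omega .$$
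*For any $w$, Algorithm 1 respects the budget and has error at most $3\Phi(w)$ on the whole class.*

This justifies semivalues without axioms. Surrogate models, interaction indices, bootstrapping and adaptive sampling can improve the worst-case error by at most a constant factor.

The theorem also supports the preference for small subsets. Suppose $c_j=j$ and $B=nT$, so that the budget is $T$ epochs. Then every $j\in\mathcal J$ satisfies $j<T$. An optimal method therefore never needs to train on more than $\min(n/2,T)$ points, whatever the target.

### 4.2 Optimal weights under scaling laws

Take $c_j=j$, $B=nT$ and $\sigma_j=j^{-a}$, and let $N=\min(n,T)$ be sufficiently large. Constants below depend only on $a,\beta,\gamma,K$.

**Theorem 3 (Minimax rates).**

*(a) No scaling law. Let $\mathcal K=\mathbb R^m$ and $\tau_j=j^{\beta-1}$, the shape of the Beta$(1,\beta)$ weights. Then*
$$\mathcal R\asymp\begin{cases}N^{-1/2},&\beta<a,\\ N^{-1/2}\log N,&\beta=a,\\ N^{\beta-a-1/2},&a<\beta<a+\tfrac12.\end{cases}$$
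*For $\beta>a+\frac12$, giving all points the same value is minimax up to a constant.*

*In (b) and (c), let $\gamma\ge a+\frac12$ and $\nu=m^\gamma\mu_m$.*

*(b) A scaling law of order $K\ge1$. Let $\mathcal K$ consist of the $v$ for which some polynomial $p$ of degree less than $K$ satisfies $|j^\gamma v_j-p(1/j)|\le j^{-K}$ for all $j$. Then*
$$\mathcal R\asymp J^{-K},\qquad J=N^{1/(2(K+\gamma-a))}.$$
*This is attained by weights of alternating sign on the cardinalities $\lceil J\rceil,2\lceil J\rceil,\dots,K\lceil J\rceil$.*

*(c) Unknown exponents. Let $m$ be a power of two. Let $\mathcal K$ consist of the profiles $v_j=\int_{[0,\infty)}j^{-\gamma-s}\,d\rho(s)$, where $\rho$ is a signed measure of total variation at most one. Then*
$$c\exp\Big(-C\frac{\log^2N}{\log m}\Big)\le\mathcal R\le C\exp\Big(-c\frac{\log^2N}{\log m}\Big).$$

The condition $\gamma\ge a+\frac12$ matches the decay that Theorem 1 already forces on $\mu_j$.

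The upper bound in (c) covers the law $A(z)j^{-\gamma(z)}$ of Covert et al. (2024) whenever $\gamma(z)\ge\gamma$ and $\|A\|\le1$. One set of weights serves all points, and no exponent is fitted. The lower bound uses mixtures of power laws. Part (c) has two consequences.

- With enough computation, $n$ points can be valued consistently at training size $m$ if and only if $\log m=o(\log^2n)$. This includes every polynomial $m$.
- For $m=n$ and $n^{-c}\le\varepsilon\le c$, error $\varepsilon$ takes exactly $\exp\big(\Theta(\sqrt{\log n\,\log(1/\varepsilon)})\big)$ epochs.

**Proposition 4 (A setting where Beta Shapley is optimal).** *In Theorem 3(b), let $a=1$, $\gamma=2$ and $K=1$. For fixed $\beta>3$, a deterministic multiple of the exact Beta$(n^{3/4},\beta)$-Shapley value has error $O(n^{-1/4})$. No method has a better rate, even if it is given $U$.*

## 5 Application to M-estimators

We now turn from classes of problems to a single smooth learner that is evaluated on its training distribution.

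**Definition 4 (Regular utility).** A deterministic utility is regular, with kernel $q$ not almost surely zero, if the following holds for every $M$. There are a bounded mean-zero vector function $V$ and a polynomial $F(x,t)$ such that
$$\Big\|U(Z_1,\dots,Z_j)-F\Big(\frac1j\sum_{i\le j}V(Z_i),\frac1j\Big)\Big\|=O(j^{-M}),$$
where $\nabla_xF(0,0)=0$ and $V(z)^\top\nabla_x^2F(0,0)V(z')=q(z,z')$.

The next statement is a standard stochastic expansion, in the style of Bhattacharya and Ghosh (1978).

**Proposition 5.** *Let $\hat\theta_S$ minimize $\sum_{z\in S}\ell(\theta,z)+R(\theta)$ over a Euclidean space, and let $U(S)=u(\hat\theta_S)$. Assume:*

- *$\ell$ and $R$ are convex in $\theta$;*
- *$\ell$, $R$ and $u$ are smooth in a ball around $\theta^*$, where each derivative of $\ell$ is bounded uniformly in $z$;*
- *$\mathbb E\nabla\ell(\theta^*,Z)=0$, $H=\mathbb E\nabla^2\ell(\theta^*,Z)\succ0$ and $\nabla u(\theta^*)=0$;*
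- *$|U(S)|$ is bounded by a polynomial in $|S|$.*

*Put $I(z)=-H^{-1}\nabla\ell(\theta^*,z)$ and $q(z,z')=I(z)^\top\nabla^2u(\theta^*)I(z')$. If $q$ is not almost surely zero, then $U$ is regular.*

This includes ridge-penalized logistic regression with bounded features, scored by population log-likelihood, whenever the population optimum exists and $H\succ0$. The model may be misspecified and the labels noisy.

For a positive semivalue, write $S_p=\sum_jw_jj^{-p}$. All limits and errors below are in $\|\cdot\|_{\mathbb E}$.

**Theorem 6.** *Let $U$ be regular and $n$ large.*

*(a) We have $\operatorname{Var}U(Z_1,\dots,Z_j)=O(j^{-2})$, and there are functions $\varphi_0,\varphi_1,\dots$ with*
$$\Big\|j^2\mu_j-\sum_{k<K}\varphi_kj^{-k}\Big\|=O(j^{-K})\quad\text{for every }K.$$
*Hence, after rescaling $U$, the upper bounds in Theorem 3(b) and Proposition 4 apply with $a=1$ and $\gamma=2$.*

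*(b) If $w\ge0$ and $S_1/S_2\gg\sqrt n$, then*
$$\frac{\sqrt n}{S_1}\,\psi_w=\Big(\frac1{\sqrt n}\sum_{l=1}^nq(Z_i,Z_l)\Big)_{i\le n}+o(1).$$
*This covers LOO, Banzhaf and Beta$(\alpha,\beta)$-Shapley with fixed $\alpha$ and $\beta>3/2$. For fixed $\alpha$ and $\beta<3/2$, instead, $n^\beta\psi_w$ converges to the nonrandom function*
$$\frac{1}{\mathrm{Beta}(\alpha,\beta)}\sum_{j\ge1}\frac{\Gamma(j+\beta-1)}{\Gamma(j)}\,\mu_j .$$

*(c) Suppose $\varphi_0\ne0$, and some $f\in L^2(P)$ has $\mathbb E[f\varphi_0]=0$ and $\mathbb E[f\mu_j]\ge j^{-3}$ for all $j\ge j_0$. Then every $w\ge0$ supported on $j\ge j_0$ satisfies*
$$\|\psi_w-\varphi_0\|_{\mathbb E}\ge c\,n^{-1/4}.$$

*(d) For every integer $J$ with $\sqrt n\le J<n/2$,*
$$\|2J^2(D_J-2D_{2J})-\varphi_0\|_{\mathbb E}\le C\,n^{-1/2}.$$

By (a), $\varphi_0=n^2\mu_n+O(1/n)$ is the rescaled expected effect of a point on the full model. In the first case of (b), the leading term is asymptotically a centered Gaussian given the point, so the values are dominated by sampling noise. Part (d) works because this noise has the same shape at every cardinality and can be subtracted.

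**Remark 2.** If $\varphi_1$ is not a multiple of $\varphi_0\neq0$, the hypothesis of (c) holds for some $j_0$: take $f$ to be a large multiple of the component of $\varphi_1$ orthogonal to $\varphi_0$.

It can also hold with $j_0=1$, which rules out every positive semivalue. Let $Z$ be uniform on $[-1,1]^2$, with $\ell=|\theta-z|^2$, $R=\theta_2^2$ and $u=-|\theta|^2$. Writing $g_k(z)=\frac13-z_k^2$, we get $\mu_j=g_1/j^2+g_2/(j+1)^2$. A large multiple of $g_1-g_2$ then serves as $f$.

## 6 Concluding remarks

Once the target, the budget and the scaling assumption are specified, the convex program (4) gives weights that no valuation method can improve by more than a constant factor. Dropping efficiency is not always enough to reach this optimum, because some weights may have to be negative.

The guarantees concern average squared error up to a common shift, and we have not evaluated the weights empirically. The computational part of the lower bound uses randomized training. The inputs $\sigma$ and $\mathcal K$ are assumed known, and adapting to them from data is a natural next problem.

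# Appendix

## A Implementation details

Each training run is reused for all points, as in Wang and Jia (2023) and Li and Yu (2024).

**Algorithm 1.** Given $w$, do the following independently for each $j\in\mathcal J$ with $w_j\ne0$.

1. Set $\displaystyle\lambda_j=\frac{B}{2c_j}\cdot\frac{|w_j|b_j}{\sum_{k\in\mathcal J}|w_k|b_k}$.
2. Repeat a Poisson$(\lambda_j)$ number of times: draw independent uniform $j$-subsets $S,S'$, train on both, and form
$$X=\frac{n(n-1)}{j(n-j)}\big(Y(S)-Y(S')\big)\Big(\mathbf 1_S-\frac jn\Big).$$
3. Let $\hat D_j$ be the sum of these vectors divided by $\lambda_j$.

Output $\hat\nu=\sum_{j\in\mathcal J}w_j\hat D_j$. The expected cost is $\sum_j2c_j\lambda_j\le B$.

## B Proofs

### Proof of Theorem 1

The Hoeffding decomposition is
$$U(z_1,\dots,z_j)=\mathbb EU+\sum_{r=1}^j\sum_{|A|=r}g_{j,r}(z_A),$$
where $g_{j,r}$ is symmetric and integrates to zero in each argument. Terms with different index sets are orthogonal. Here $g_{j,1}=\mu_j$ and $W_{j,r}=\binom jr\|g_{j,r}\|^2$. In particular, $j\|\mu_j\|^2\le\sigma_j^2$.

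In (1), terms involving neither $i$ nor $l$ cancel. A given set of size $r-1$ lies in $S$ with probability $p_r=\binom{j-1}{r-1}/\binom{n-2}{r-1}$. Hence
$$(D_j-\mu_j)(i)-(D_j-\mu_j)(l)=\sum_{r=2}^jp_r\sum_{\substack{A\subseteq[n]\setminus\{i,l\}\\|A|=r-1}}\big[g_{j,r}(Z_i,Z_A)-g_{j,r}(Z_l,Z_A)\big].\tag{6}$$
By orthogonality, the second moment of (6) is $\frac2j\sum_{r\ge2}rp_rW_{j,r}$. Multiplying by $(n-1)/(2n)$ gives the identity.

The sequence $p_r$ is nonincreasing. Writing $p_r=\binom{n-1-r}{j-r}/\binom{n-2}{j-1}$ and summing gives $\sum_{r\ge2}p_r=(j-1)/(n-j)$. So for $r\ge2$,
$$rp_r\le2(r-1)p_r\le\frac{2(j-1)}{n-j},$$
which gives the inequality. ∎

### Proof of Theorem 2

**[Step 1] Duality.** Suppose two convex sets have intersecting relative interiors. Then the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). The origin lies in the relative interiors of both $\mathcal K$ and the box $\{|v_j|\le e_j\}$. This gives (5).

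**[Step 2] Upper bound.** Decompose the error as
$$\hat\nu-\nu=\sum_{\mathcal J}w_j(\hat D_j-D_j)+\sum_{\mathcal J}w_j(D_j-\mu_j)-\sum_{j\notin\mathcal J}w_j\mu_j+\sum_j(w_j-\tau_j)\mu_j .$$

*First term.* Given the data, $X$ has mean $D_j$. For $j\le n/2$,
$$\|X\|_n^2=\frac{(n-1)^2}{j(n-j)}\big(Y(S)-Y(S')\big)^2\le\frac{2n}j\big(Y(S)-Y(S')\big)^2 .$$
The two runs are conditionally i.i.d., so $\mathbb E(Y(S)-Y(S'))^2\le2\sigma_j^2$. The variance formula for a compound Poisson sum gives
$$\|\hat D_j-D_j\|_{\mathbb E}^2\le\frac{4n\sigma_j^2}{j\lambda_j}.$$
These errors are conditionally independent and centered. Substituting $\lambda_j$, the first term has norm at most $\sqrt8\sum_{\mathcal J}|w_j|b_j$.

*Second term.* By Theorem 1, its norm is at most $2\sum_{\mathcal J}|w_j|a_j$. Note that $a_j+b_j=e_j$ on $\mathcal J$.

*Third term.* If $j\notin\mathcal J$, then either $e_j=\sigma_j/\sqrt j$, or $j>n/2$ and $a_j\ge\sigma_j/\sqrt{2j}$. In both cases $\|\mu_j\|\le\sqrt2\,e_j$.

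*Fourth term.* Its $L^2(P)$ norm equals $\sup_{\|f\|\le1}\sum_j(\tau_j-w_j)\mathbb E[f\mu_j]$, which is at most $\sup_{v\in\mathcal K}\langle\tau-w,v\rangle$.

Adding the four bounds gives $\|\hat\nu-\nu\|_{\mathbb E}\le3\Phi(w)$.

**[Step 3] A family of hard problems.** Let $v$ be feasible in (5). Split $v_j=v_j'+v_j''$ into parts of the same sign with $|v'_j|\le a_j$ and $|v''_j|\le b_j$. We will hide $v'$ in the data distribution and $v''$ in the training noise.

Let $M=10m^2$ and $\delta=1/(4\sqrt n)$. For $s\in\{\pm1\}^M$, a point drawn from $P_s$ is a triple $(C,\xi,\eta)$ with independent components:

- the cell $C$ is uniform on $[M]$;
- $\xi$ is a uniform sign;
- $\eta\in\{\pm1\}^M$ has independent coordinates with $\mathbb E\eta_c=\delta s_c$.

Embed this finite space in $\mathbb R^d$, and let $Y=0$ on tuples with a point outside it. For a tuple of $j$ points, let $\chi$ indicate that their cells are distinct, and put $\pi_j=\mathbb E\chi\ge0.95$. Define
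$$Y_s(z_1,\dots,z_j)=\frac18\sum_{i=1}^j\xi_i\Big[\frac{v_j'}{\delta(j-1)}\sum_{l\ne i}\eta_{l,C_i}+\frac{v''_j\chi}{\pi_j}s_{C_i}\Big]+\frac{\sigma_j}2G,\tag{7}$$
where $G$ is a fresh standard Gaussian. For $j=1$ we have $v'_1=0$ and omit the first term in the bracket.

The signs $\xi_i$ are independent of everything else, so
$$\mu_j(z)=\tfrac18v_j\,\xi s_C .$$
Condition 2 of Definition 2 follows, since $\mathcal K$ is convex and symmetric.

Given the cells, each bracket in (7) has mean at most $|v_j|/\pi_j$ in absolute value. Its variance is at most $16\sigma_j^2/(j-1)$ for $j\ge2$, and zero for $j=1$. Using $jv_j^2\le\sigma_j^2$,
$$\operatorname{Var}Y_s\le\frac{\sigma_j^2}{64}\big(\pi_j^{-2}+32\big)+\frac{\sigma_j^2}4\le\sigma_j^2 .$$
So every $(Y_s,P_s)$ lies in the class. Its target is $\nu(z)=A\,\xi s_C$, where $A=\langle\tau,v\rangle/8$.

**[Step 4] The signs cannot be recovered.** Fix a method and draw $s$ uniformly. Condition on $\mathcal W=(C_i,\xi_i)_{i\le n}$, whose law does not depend on $s$. Work on the event $\mathcal G$ that these $n$ cells are distinct, which has probability at least $0.95$.

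Let $Q_s$ be the conditional law of everything the method sees, including its own randomness. Let $s^i$ be $s$ with coordinate $C_i$ flipped. By the chain rule, $\mathrm{KL}(Q_s\|Q_{s^i})$ has two parts.

The data contribute
$$n\delta\log\frac{1+\delta}{1-\delta}\le3n\delta^2=\frac3{16}.$$

In (7), only the term containing $v''_j$ depends on $s$. A run on $j$ points therefore contributes only if its cells are distinct and include $C_i$. In that case it contributes
$$\frac{\big(v_j''/(4\pi_j)\big)^2}{2(\sigma_j/2)^2}\le\frac{nc_j}{8\pi_j^2\,jB}.$$

Each such run contributes for at most $j$ indices $i$. The expected cost given $\mathcal G$ is at most $B/0.95$. Averaging over $i$, $s$ and $\mathcal W\in\mathcal G$, the divergence is at most
$$\frac3{16}+\frac1{8(0.95)^3}<\frac12 .$$
By the inequalities of Pinsker and Jensen, $\mathrm{TV}(Q_s,Q_{s^i})\le\frac12$ on average.

Passing from $s$ to $s^i$ changes the centered target $\nu(Z_i)-\bar\nu$ by $2h$, where $h=|A|(1-1/n)\ge3|A|/4$. The squared distances from any number to two points $2h$ apart sum to at least $2h^2$. So the mean squared error in centered coordinate $i$, averaged over $s$ and $s^i$, is at least $h^2(1-\mathrm{TV}(Q_s,Q_{s^i}))$. Consequently
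$$\mathbb E\|\hat\nu-\nu\|_n^2\ge0.95\cdot\frac{9A^2}{16}\cdot\frac12\ge\frac{A^2}4 .$$
Thus $\mathcal R\ge\langle\tau,v\rangle/16$. Taking the supremum over $v$ finishes the proof. ∎

### Proof of Theorem 3

For $j\ge2$,
$$\frac{j^{-a}}{\sqrt{\max(j,N)}}\le e_j\le\frac{2j^{-a}}{\sqrt{\max(j,N)}},$$
and the upper bound also holds for $j=1$. By Theorem 2 it suffices to estimate $\Omega$. In (b) and (c), put $b=\gamma-a\ge\frac12$.

**(a)** Here
$$\Omega=\sum_j\tau_je_j\asymp N^{-1/2}\sum_{j\le N}j^{\beta-a-1}+\sum_{N<j\le m}j^{\beta-a-3/2},$$
which gives the three rates. If $\beta>a+\frac12$, the terms with $j\ge m/2$ give $\Omega\gtrsim m^{\beta-a-1/2}$. A constant output has error at most $\sum_j\tau_j\sigma_j/\sqrt j\lesssim m^{\beta-a-1/2}$.

**(b) Upper bound.** Let $L=\lceil J\rceil$. For $k\in[K]$, set
$$w_{kL}=(kL)^\gamma\ell_k,\qquad \ell_k=\prod_{l\in[K]\setminus k}\frac{L/m-1/l}{1/k-1/l},$$
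and set all other weights to zero. For large $N$ we have $KL<m$, so the $\ell_k$ are bounded and alternate in sign. Lagrange interpolation gives $p(1/m)=\sum_k\ell_k\,p(1/(kL))$ for every $p$ of degree less than $K$. Therefore
$$\Phi(w)\le m^{-K}+\sum_k|\ell_k|\Big((kL)^{-K}+\frac{2(kL)^b}{\sqrt N}\Big)\lesssim J^{-K}.$$

**Lower bound.** Take $v_j=J^{-K}j^{-\gamma}\mathbf 1\{j\ge J\}$. It lies in $\mathcal K$, with the constant polynomial $p=J^{-K}$. Also $v_1=0$. For $J\le j\le N$ we have $J^{-K}=J^b/\sqrt N\le j^b/\sqrt N$, and for $j>N$ we have $J^{-K}\le1\le j^{b-1/2}$. Hence $|v_j|\le e_j$ for all $j$, and $\Omega\ge J^{-K}$.

**(c) Upper bound.** We use the approximation of monomials due to Newman and Rivlin (1976), in the form given by Sachdeva and Vishnoi (2014).

Let $M=\log_2m$, let $\Xi$ be a sum of $M$ independent uniform signs, and let $\mathrm{Ch}_k$ be the Chebyshev polynomials. Since $\mathbb E\cos(\Xi\phi)=\cos^M\phi$, we have $x^M=\mathbb E\,\mathrm{Ch}_{|\Xi|}(x)$. Define
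$$p(x)=\sum_{k\le L}p_kx^k=\mathbb E\big[\mathrm{Ch}_{|\Xi|}(x)\mathbf 1\{|\Xi|\le L\}\big],\qquad L=\Big\lfloor\frac{\log N}{4\log(3\cdot2^b)}\Big\rfloor .$$
Hoeffding's inequality gives $|p(x)-x^M|\le2e^{-(L+1)^2/(2M)}$ on $[0,1]$. The Chebyshev recurrence gives $\sum_k|p_k|\le3^L$.

Set $w_{2^k}=2^{k\gamma}p_k$ for $0\le k\le L$, and all other weights to zero. For $v\in\mathcal K$ and $x=2^{-s}$, we have $\langle\tau-w,v\rangle=\int(x^M-p(x))\,d\rho(s)$. Hence
$$\Phi(w)\le2e^{-(L+1)^2/(2M)}+\frac{2(3\cdot2^b)^L}{\sqrt N}.$$
The last term is at most $2N^{-1/4}$. Since $m\ge N$, both terms have the required form.

**Lower bound.** Let $\Lambda$ be the $2\pi$-periodic function equal to $(1-2|x|/\pi)_+$ on $[-\pi,\pi]$. It is a multiple of the self-convolution of the indicator of a symmetric interval. So its Fourier coefficients $\hat\Lambda_k$ are nonnegative, and they sum to $\Lambda(0)=1$.

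Let $h=1/\log^2N$ and $\rho=\sum_{k\in\mathbb Z}(-1)^k\hat\Lambda_k\,\delta_{hk^2}$. This measure has total variation one. With $G$ a standard Gaussian,
$$f(u):=\int e^{-su}\,d\rho(s)=\mathbb E\,\Lambda\big(\pi+\sqrt{2hu}\,G\big)\in[0,1].$$
We have $f(0)=0$, and for $0<u\le\log N$,
$$f(u)\le\Pr\big(\sqrt{2hu}\,|G|\ge\pi/2\big)\le e^{-\pi^2/(16hu)}\le N^{-1/2}.$$
Since $b\ge\frac12$, the profile $v_j=j^{-\gamma}f(\log j)$ is feasible in (5). Thus $\Omega\ge f(\log m)$.

The density of $\kappa G$ modulo $2\pi$ is everywhere at least $c\,e^{-\pi^2/(2\kappa^2)}$. For $\kappa\le1$ this follows from a single term of the wrapped Gaussian sum. For $\kappa>1$ it follows because convolution cannot decrease the minimum. Taking $\kappa^2=2h\log m$ gives
$$f(\log m)\ge c'\exp\Big(-\frac{\pi^2\log^2N}{4\log m}\Big).\qquad∎$$

### Proof of Proposition 4

Let $j=1+\mathrm{Bin}(n-2,t)$. The binomial theorem gives
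$$\mathbb E\Big[\frac1{j(j+1)(j+2)}\,\Big|\,t\Big]\le\frac1{(n-1)n(n+1)t^3}.$$
By Jensen's inequality,
$$\mathbb E[j^{-p}\mid t]\le C(nt)^{-p}\qquad(0<p\le3).\tag{8}$$

Put $\alpha=n^{3/4}$ and $J=n^{1/4}$. For $p<\beta$ we have $\mathbb Et^{-p}\lesssim\alpha^p$. So (3) and (8) give $S_1\lesssim J^{-1}$ and $S_3\lesssim J^{-3}$. Also $\mathbb Ej\le1+\beta J$. Hence $S_2\gtrsim J^{-2}$ by Jensen's inequality, and $\sum_{j>n/2}w_j\lesssim J/n$ by Markov's.

Condition 2 of Definition 2 gives $\|j^2\mu_j-\nu\|\le2/j$. With Theorem 1,
$$\Big\|\frac{\psi_w}{S_2}-\nu\Big\|_{\mathbb E}\lesssim\frac{S_3+S_1/\sqrt n+J/n^2}{S_2}\lesssim n^{-1/4}.$$

For the lower bound, the profile used in Theorem 3(b) with $N=n$ satisfies $|v_j|\le a_j$. We may therefore take $v''=0$ in (7). The utility then does not depend on $s$, so revealing it does not help. ∎

### Proof of Proposition 5

Fix $k\ge\max(3,2M)$. Let $V(z)$ list the derivatives of $\ell(\cdot,z)$ at $\theta^*$ of orders $1,\dots,k$, minus their means. Write $\bar V$ for its average over the $j$ training points.

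Let $\mathcal E(h,x,t)$ be the sum of two terms. The first is the degree-$(k-1)$ Taylor polynomial in $h$ of $\mathbb E\nabla\ell(\theta^*+h,Z)$, with the derivatives in it shifted by $x$. The second is $t\nabla R(\theta^*+h)$.

At the origin, $\mathcal E=0$ and $\partial_h\mathcal E=H$. The implicit function theorem gives a smooth local solution $h(x,t)$ of $\mathcal E=0$, with $h(0,0)=0$ and $\partial_xh(0,0)V(z)=I(z)$.

Suppose $|\bar V|+1/j$ is below a small constant, and put $h=h(\bar V,1/j)$. The training objective divided by $j$ then has Hessian at least $H/2$ on a fixed ball around $\theta^*$. Its gradient at $\theta^*+h$ is $O(|h|^k)$. Convexity gives $\hat\theta_S=\theta^*+h+O(|h|^k)$.

Let $F$ be the degree-$(k-1)$ Taylor polynomial of $u(\theta^*+h(x,t))$. On this event,
$$|U-F(\bar V,1/j)|\le C(|\bar V|+1/j)^k,$$
and the right side has $L^2$ norm $O(j^{-k/2})$. The complementary event has probability $O(e^{-cj})$, and $U$ and $F$ are polynomially bounded there. Finally, $\nabla u(\theta^*)=0$ gives the required first and second derivatives of $F$. ∎

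### Proof of Theorem 6

**[Step 1] The polynomial part.** First suppose $U=F(\bar V,1/j)$. A monomial of degree $k\ge1$ in $x$ and degree $l$ in $t$ equals $j^{-k-l}$ times a sum over $k$-tuples of sample indices.

Consider its order-$r$ Hoeffding component at $(z_1,\dots,z_r)$. A tuple contributes only if each of $1,\dots,r$ occurs in it. Since $\mathbb EV=0$, every other index that occurs must occur at least twice. So there are $s\le(k-r)/2$ other indices, and for a given pattern they can be chosen in $(j-r)(j-r-1)\cdots(j-r-s+1)$ ways. Hence
$$\binom{j-1}{r-1}g_{j,r}=\sum_{p\ge1}j^{-p}h_{r,p},\tag{9}$$
a finite sum in which this monomial contributes only to $p\ge1+l+(k-r)/2$.

The kernels $h_{r,p}$ do not depend on $j$. They are bounded, symmetric and centered in each argument. For $1\le j<r$, the right side of (9) vanishes, because it retains the polynomial factor $\binom{j-1}{r-1}$.

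The exponent $p=1$ requires $l=0$ and $k=r$. Therefore $h_{1,1}=0$ and $h_{2,1}=q$.

**[Step 2] Proof of (a).** By (9) with $r=1$, the polynomial part of $\mu_j$ is a polynomial in $1/j$ starting at $j^{-2}$. By Theorem 1, the remainder $U-F$ changes $\mu_j$ by $O(j^{-M})$. Take $M=K+2$. The coefficients $\varphi_k$ do not depend on $K$, by uniqueness of asymptotic expansions. Since $\nabla_xF(0,0)=0$, every monomial involving $\bar V$ has norm $O(1/j)$. This gives the variance bound.

**[Step 3] The shape of the noise.** Take $M=3$. For $r\ge2$, let $\epsilon_{r,p}$ be the contrast $D_r$ computed with $h_{r,p}$ in place of $U$. By (1), (6) and (9), the polynomial part of $D_j-\mu_j$ equals $\sum_{r\ge2}\sum_pj^{-p}\epsilon_{r,p}$ up to a shift. Theorem 1 gives
$$\|\epsilon_{r,p}\|_{\mathbb E}^2=\frac{n-1}{n}\,\|h_{r,p}\|^2\Big/\binom{n-2}{r-1}.$$
It also bounds the contribution of $U-F$ by $Cj^{-3}(n-j)^{-1/2}$, which is $O(j^{-2}n^{-1/2})$ because $j(n-j)\ge n-1$.

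Put $\epsilon=\sum_{r\ge2}\epsilon_{r,1}$. Uniformly in $1\le j\le n-1$,
$$\Big\|D_j-\mu_j-\frac\epsilon j\Big\|_{\mathbb E}\le\frac C{j^2\sqrt n}.\tag{10}$$
Moreover, by (1) and the boundedness of $q$,
$$\epsilon=\Big(\frac1n\sum_lq(Z_i,Z_l)\Big)_{i\le n}+O(1/n),\qquad\|\epsilon\|_{\mathbb E}\asymp n^{-1/2}.$$
For $w\ge0$, it follows that
$$\psi_w=\sum_jw_j\mu_j+S_1\epsilon+O(S_2/\sqrt n),\qquad\Big\|\sum_jw_j\mu_j\Big\|\le CS_2.\tag{11}$$

**[Step 4] Proof of (b).** The first claim follows from (11). In the listed examples the weights sum to one, so $S_1\ge1/n$. For LOO and Banzhaf, (8) with $t=1$ or $t=\frac12$ gives $S_2=O(n^{-2})$. For $\beta>3/2$, choose $p\in(3/2,\min(\beta,2))$. Then (8) gives $S_2\le S_p=O(n^{-p})$. In each case $S_1/S_2\gg\sqrt n$.

For $\beta<3/2$, choose $p\in(0,1]$ with $\beta-\frac12<p<\beta$. Then $S_2\le S_1\le S_p=O(n^{-p})$, so both noise terms in (11) are $o(n^{-\beta})$. Evaluating (3) gives
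$$w_j=\frac{1}{\mathrm{Beta}(\alpha,\beta)}\,\frac{\Gamma(j+\beta-1)}{\Gamma(j)}\,\frac{\Gamma(n-j+\alpha-1)}{\Gamma(n-j)}\,\frac{\Gamma(n-1)}{\Gamma(n+\alpha+\beta-2)}.$$
So $n^\beta w_j$ converges to the stated coefficient for each $j$, and it is $O(j^{\beta-1})$ for $j\le n/2$. Since $\|\mu_j\|=O(j^{-2})$, dominated convergence applies to these terms. The terms with $j>n/2$ contribute $O(n^{\beta-2})$.

**[Step 5] Proof of (c).** Let $\zeta=\|\psi_w-\varphi_0\|_{\mathbb E}$. The terms in (6) are orthogonal to functions of a single point, so
$$\zeta^2=\Big\|\sum_jw_j\mu_j-\varphi_0\Big\|_{\mathbb E}^2+\Big\|\sum_jw_j(D_j-\mu_j)\Big\|_{\mathbb E}^2 .$$
We may assume that $\zeta$ is below a small constant. The first term, together with $\varphi_0\ne0$ and (11), then forces $S_2\gtrsim1$. Testing it against $f$ gives $S_3\lesssim\zeta$.

Since $w\ge0$, the Cauchy–Schwarz inequality yields
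$$S_1/S_2\ge S_2/S_3\gtrsim1/\zeta .$$
The second term and (11) now give
$$\zeta\ge\frac{cS_1-CS_2}{\sqrt n}\gtrsim\frac{S_1}{\sqrt n}\gtrsim\frac1{\zeta\sqrt n}.$$
Hence $\zeta\gtrsim n^{-1/4}$.

**[Step 6] Proof of (d).** By (a) and (10),
$$D_j=\frac\epsilon j+\frac{\varphi_0}{j^2}+O\big(j^{-3}+j^{-2}n^{-1/2}\big).$$
In $D_J-2D_{2J}$ the term $\epsilon$ cancels. What remains is
$$2J^2(D_J-2D_{2J})=\varphi_0+O(J^{-1}+n^{-1/2}),$$
and $J\ge\sqrt n$ completes the proof. ∎
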